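\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\usepackage[mathscr]{eucal}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ten}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\mtx}[1]{\boldsymbol{#1}}
\newcommand{\tub}[1]{\mathring{\vct{#1}}}
\newcommand{\tc}[1]{\vec{\vct{#1}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TNN}{\textup{TNN}}
\newcommand{\UV}{\ten{U}\ast\ten{V}^{H}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PTc}{\mathcal{P}_{T^\perp}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\Pg}{\mathcal{P}_{\Gamma}}
\newcommand{\Pl}{\mathcal{P}_{\Lambda}}
\newcommand{\hor}{\mathrm{hor}}
\newcommand{\lat}{\mathrm{lat}}
\newcommand{\tube}{\mathrm{tube}}

\newtheorem{definition}{Definition}[section]
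\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill\rule{6pt}{6pt}\par\medskip}

\title{Exact Tensor Completion from Corrupted Observations\\ at the Optimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many random entries are needed to recover a grossly corrupted tensor by minimizing a weighted sum of the tubal nuclear norm and the $\ell_1$-norm. Let the tensor have size $n_1\times n_2\times n_3$, tubal rank $r$, standard incoherence $\mu_0$ and joint incoherence $\mu_1$, and put $N=\max(n_1,n_2)n_3$. If each observation is corrupted with probability $\gamma<1/2$, we prove that $O\big((1-2\gamma)^{-2}(\mu_0\log N+\gamma\mu_1)\,rN\big)$ observations suffice for exact recovery with high probability, even when an adversary chooses the corrupted values after seeing the sample. The theorem of Jiang and Ng requires order $\max(\mu_0,\mu_1)\,rN\log^2N$ observations, a small $\gamma$, and signs fixed in advance. Our result also improves the guarantees for robust matrix completion and principal component pursuit. Lower bounds show that the first term is necessary for every method, and that the second is necessary for the convex program under every choice of its parameter. The proof replaces the golfing scheme by a symmetrization argument with weights that depend on the sample.
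\end{abstract}

\section{Introduction}
\label{sec1}

A low-rank matrix with well spread singular vectors can be reconstructed by convex programming from a few random entries~\cite{CR,CT,Gross}, even if a constant fraction of them are wrong~\cite{CLMW,Li,CJSC}. For data with a third index, such as color images and videos, the tensor singular value decomposition (t-SVD)~\cite{KM,KBHH} supplies analogues of the rank and the nuclear norm, called the tubal rank and the tubal nuclear norm. Robust tensor completion (RTC) is the problem of recovering a tensor of low tubal rank from incomplete and corrupted entries. It contains tensor completion (TC), where nothing is corrupted, and tensor robust principal component analysis (TRPCA), where nothing is missing.

For a tensor of size $n_1\times n_2\times n_3$, write
\[
n_{(1)}=\max(n_1,n_2),\qquad n_{(2)}=\min(n_1,n_2),\qquad N=n_{(1)}n_3 .
\]
Suppose that a fraction $\rho$ of the entries is observed and that each observation is corrupted with probability $\gamma$. Jiang and Ng~\cite{JN} showed that a convex program recovers a tensor of tubal rank $r$ when $\gamma$ is below a small constant and\footnote{The rank condition printed in~\cite[Theorem 4.1]{JN} does not display $\rho$. We quote the form that appears in Section 5.4 of that paper. By Theorem~\ref{thm:lower}(a) below, the dependence on $\rho$ cannot be omitted.}
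\begin{equation}
\rho\ \ge\ C\,\frac{\max(\mu_0,\mu_1)\,r\log^2N}{n_{(2)}}.
\label{eq:old}
\end{equation}
Here $\mu_0$ and $\mu_1$ are the standard and joint incoherence parameters. The latter can be as large as $\mu_0^2rn_3$.

This paper proves that the same program succeeds for every $\gamma<1/2$ as soon as
\begin{equation}
(1-2\gamma)^2\rho\ \ge\ C\,\frac{(\mu_0\log N+\gamma\mu_1)\,r}{n_{(2)}}.
\label{eq:new}
\end{equation}
One logarithm disappears from the standard incoherence term. Both disappear from the joint incoherence term, which now vanishes with the corruption rate. The guarantee holds simultaneously for all values of the corrupted entries, so these may depend on the sample. We also prove lower bounds that match~(\ref{eq:new}) in all its parameters. To our knowledge, the result is new even for matrices.

Section~\ref{sec2} reviews earlier results and Section~\ref{sec3} fixes the algebraic notation. The theorems are stated and compared with the literature in Section~\ref{sec4}. Sections~\ref{sec5} and~\ref{sec6} prove the upper and lower bounds, and Section~\ref{sec7} concludes. Three supporting lemmas are proved in the appendices.

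\section{Related Work}
\label{sec2}

Matrices are tensors with $n_3=1$, so we discuss the matrix and tensor results together.

\subsection{Tensor Completion}

Cand\`es and Tao~\cite{CT} showed that completing an $n\times n$ matrix requires order $\mu_0rn\log n$ random entries. For nuclear norm minimization, Chen~\cite{Chen} proved that order $\mu_0rn\log^2n$ entries suffice without joint incoherence, and Ding and Chen~\cite{DC} reduced this to $\mu_0rn\log n\log(2\mu_0r)$. The remaining gap was closed in 2026 by Hariri~\cite{Hariri}, using trace moments, and by Yan \textit{et al.}~\cite{Yan}, using a certificate made of U-statistics. These two theorems concern uncorrupted matrices.

Zhang and Aeron~\cite{ZA} began the recovery theory for TC under the t-SVD, and state a sampling bound with a single logarithm. Their argument is based on the golfing scheme of Gross~\cite{Gross}, in which each of order $\log N$ batches must satisfy a sampling condition that already contains a logarithm. The later treatments of this scheme in~\cite{JN,LFLY} obtain the bound $\mu_0rN\log^2N$.

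\subsection{Tensor Robust Principal Component Analysis}

Put $\mu=\max(\mu_0,\mu_1)$. Cand\`es \textit{et al.}~\cite{CLMW} proved that principal component pursuit corrects a small constant fraction of randomly located errors when $r\le cn/(\mu\log^2n)$. Li~\cite{Li} allowed missing entries under the condition $\rho\ge C\mu r\log^2n/n$. A rank bound of order $n/\log n$ was announced in~\cite{Wright} for random singular vectors and random signs, and Su~\cite{Su} suggested that the theorem of~\cite{CLMW} might be improved to this order. Errors with independent symmetric signs can be corrected even when $\gamma$ is close to one~\cite{Ganesh,CJSC}. The paper~\cite{CJSC}, whose sampling condition contains $\log^6n$, also allows some errors at deterministic locations. Chen~\cite{Chen} gave evidence, through a reduction from the planted clique problem, that efficient algorithms cannot dispense with joint incoherence at a constant corruption rate.

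For tensors, Lu \textit{et al.}~\cite{Lu} proved the analogue of~\cite{CLMW}, and Jiang and Ng~\cite{JN} proved the analogue of~\cite{Li}. Song, Ng and Zhang~\cite{SNZ} replaced the Fourier transform by other unitary transforms. All three results have a squared logarithm. Cai \textit{et al.}~\cite{CHQW} recently studied a different model, with cross-concentrated samples and corruptions that affect whole tubes.

\section{The t-SVD Algebraic Framework}
\label{sec3}

We use the notation of~\cite{JN}. Tensors are real unless they carry a hat. The norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and the inner product are entrywise. The horizontal slices, lateral slices and tubes of $\ten{A}$ are $\ten{A}(i,:,:)$, $\ten{A}(:,j,:)$ and $\ten{A}(i,j,:)$. Applying the unnormalized discrete Fourier transform to each tube gives $\widehat{\ten{A}}$. We call the matrices $\widehat{\ten{A}}^{(k)}=\widehat{\ten{A}}(:,:,k)$ the Fourier slices of $\ten{A}$.

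\begin{definition}[t-product and transpose~\cite{KM}]
The tensors $\ten{A}\ast\ten{B}$ and $\ten{A}^H$ have Fourier slices $\widehat{\ten{A}}^{(k)}\widehat{\ten{B}}^{(k)}$ and $(\widehat{\ten{A}}^{(k)})^H$. Every Fourier slice of the identity tensor $\ten{I}$ is the identity matrix. A tensor is orthogonal if its Fourier slices are unitary.
\end{definition}
Equivalently, identify $\ten{A}$ with the matrix polynomial $\sum_k\ten{A}(:,:,k)x^{k-1}$. Then $\ast$ is multiplication modulo $x^{n_3}-1$.

\begin{definition}[Tubal rank and skinny t-SVD~\cite{KM,KBHH}]
The tubal rank $r$ of $\ten{A}\in\R^{n_1\times n_2\times n_3}$ is the largest rank of a Fourier slice. A skinny t-SVD is a factorization $\ten{A}=\ten{U}\ast\ten{S}\ast\ten{V}^H$ in which $\ten{U}\in\R^{n_1\times r\times n_3}$ and $\ten{V}\in\R^{n_2\times r\times n_3}$ satisfy $\ten{U}^H\ast\ten{U}=\ten{V}^H\ast\ten{V}=\ten{I}$, and the Fourier slices of $\ten{S}$ are diagonal and nonnegative.
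\end{definition}

\begin{definition}[Tubal nuclear norm and spectral norm~\cite{Lu,ZA}]
We set $\|\ten{A}\|_{\TNN}=\frac1{n_3}\sum_k\|\widehat{\ten{A}}^{(k)}\|_\ast$ and $\|\ten{A}\|=\max_k\|\widehat{\ten{A}}^{(k)}\|$.
\end{definition}
Parseval's identity $\langle\ten{A},\ten{B}\rangle=\frac1{n_3}\sum_k\langle\widehat{\ten{A}}^{(k)},\widehat{\ten{B}}^{(k)}\rangle$ gives
\begin{equation}
|\langle\ten{A},\ten{B}\rangle|\le\|\ten{A}\|\,\|\ten{B}\|_{\TNN},\qquad \|\ten{A}\|_{\TNN}\le\sqrt{n_{(2)}}\,\|\ten{A}\|_F.
\label{eq:dual}
\end{equation}

Let $\J$ be the set of indices $\alpha=(i,j,k)$, so that $|\J|=n_{(2)}N\le N^2$. The tensor column $\tc{e}_i$ has a single nonzero entry, equal to $1$, at $(i,1,1)$. The tube $\tub{e}_k$ has a single $1$ at $(1,1,k)$. Then $\ten{B}_\alpha=\tc{e}_i\ast\tub{e}_k\ast\tc{e}_j^H$ is the unit tensor at position $\alpha$. We assume $N\ge2$ and $r\ge1$ throughout. Logarithms are natural, and $C,C'$ denote universal constants that may change from line to line.

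\section{Theoretical Analysis}
\label{sec4}

Fix a tensor $\ten{L}_0$ of tubal rank $r$ and a skinny t-SVD $\ten{L}_0=\ten{U}\ast\ten{S}\ast\ten{V}^H$. The observed set $\Omega\subset\J$ is either uniform among the sets of size $m=\rho n_1n_2n_3$, or contains each index independently with probability $\rho$. We write $\Omega\sim\textup{Ber}(\rho)$ in the second case. Each element of $\Omega$ belongs to the corrupted set $\Lambda$ independently with probability $\gamma\in[0,1/2)$, and $\Gamma=\Omega\setminus\Lambda$ is the clean set. Put
\[
\kappa=1-2\gamma .
\]
The data are $\PO(\ten{X})$, where $\ten{X}=\ten{L}_0+\ten{E}_0$, the tensor $\ten{E}_0$ is supported on $\Lambda$, and $\PO$ sets the entries outside $\Omega$ to zero. The program studied in~\cite{JN} is
\begin{equation}
\min_{\ten{L},\,\ten{E}}\ \|\ten{L}\|_{\TNN}+\lambda\|\ten{E}\|_1\quad\textup{s.t.}\quad\PO(\ten{L}+\ten{E})=\PO(\ten{X}).
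\label{eq:prog}
\end{equation}
Eliminating $\ten{E}$ leaves the objective
\[
f(\ten{L})=\|\ten{L}\|_{\TNN}+\lambda\|\PO(\ten{X}-\ten{L})\|_1 .
\]
We say that recovery is \emph{exact} if $\ten{L}_0$ is the unique minimizer of $f$.

\subsection{Tensor Incoherence Conditions}

We keep the conditions of~\cite{JN}, but give them separate parameters.

\begin{definition}[Tensor incoherence conditions]
The tensor $\ten{L}_0$ has standard incoherence $\mu_0$ if
\begin{equation}
\max_i\|\ten{U}^H\ast\tc{e}_i\|_F^2\le\frac{\mu_0r}{n_1},\qquad\max_j\|\ten{V}^H\ast\tc{e}_j\|_F^2\le\frac{\mu_0r}{n_2},
\label{eq:std}
\end{equation}
and joint incoherence $\mu_1$ if
\begin{equation}
\|\UV\|_\infty^2\le\frac{\mu_1r}{n_1n_2n_3}.
\label{eq:joint}
\end{equation}
\end{definition}
Since $\|\ten{U}\|_F^2=r$, we have $\mu_0\ge1$. The $(i,j,k)$th entry of $\UV$ equals $\langle\ten{V}^H\ast\tc{e}_j,\ten{U}^H\ast\tc{e}_i\ast\tub{e}_k\rangle$, so~(\ref{eq:std}) implies
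\begin{equation}
\|\UV\|_\infty\le\frac{\mu_0r}{\sqrt{n_1n_2}}.
\label{eq:cs}
\end{equation}
Hence~(\ref{eq:joint}) always holds with $\mu_1=\mu_0^2rn_3$. The examples of Section~\ref{sec6} attain this value.

\subsection{Main Results}

\begin{theorem}
\label{thm:main}
There are universal constants $C_0,C_1,c_0>0$ with the following property. Suppose that $\ten{L}_0$ obeys~(\ref{eq:std}), that
\begin{equation}
\kappa^2\rho\ge C_0\frac{\mu_0r\log N}{n_{(2)}},
\label{eq:rate}
\end{equation}
and that
\begin{equation}
\frac{32\,\|\UV\|_\infty}{\kappa\rho}\ \le\ \lambda\ \le\ \lambda_\star:=\frac{c_0}{\sqrt{\gamma\rho N+\min(n_3,\log N)\log N}}.
\label{eq:window}
\end{equation}
Then, in either sampling model, with probability at least $1-N^{-10}$ recovery is exact simultaneously for all $\ten{E}_0$ supported on $\Lambda$. In particular, this conclusion holds for $\lambda=\lambda_\star$ whenever $\ten{L}_0$ obeys~(\ref{eq:std}) and~(\ref{eq:joint}) and
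\begin{equation}
(1-2\gamma)^2\rho\ \ge\ C_1\frac{(\mu_0\log N+\gamma\mu_1)\,r}{n_{(2)}}.
\label{eq:main}
\end{equation}
\end{theorem}
The value $\lambda_\star$ does not involve the rank or the incoherence. If $\gamma$ is unknown, any upper bound $\gamma'<1/2$ may be used in its place throughout the theorem. Indeed, moving each element of $\Gamma$ to $\Lambda$ independently with probability $(\gamma'-\gamma)/(1-\gamma)$ produces the model with parameter $\gamma'$, and $\ten{E}_0$ is still supported on the enlarged set.

The first corollary treats TC. The second keeps the parameter $\lambda$ of~\cite{JN}, covers TRPCA when $\rho=1$, and allows dense noise as well.

\begin{corollary}
\label{cor:tc}
Suppose that $\ten{L}_0$ obeys~(\ref{eq:std}) and that $m\ge C_1\mu_0rn_{(1)}n_3\log(n_{(1)}n_3)$ entries are sampled uniformly. With probability at least $1-N^{-10}$, $\ten{L}_0$ is the unique minimizer of $\|\ten{L}\|_{\TNN}$ subject to $\PO(\ten{L})=\PO(\ten{L}_0)$.
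\end{corollary}

\begin{corollary}
\label{cor:fixed}
There are universal constants $c_r,c_\gamma,C_2>0$ with the following property. Suppose that $\ten{L}_0$ obeys~(\ref{eq:std}) and~(\ref{eq:joint}), that $\lambda=1/\sqrt{\rho n_{(1)}n_3}$, and that
\[
r\le\frac{c_r\,\rho\,n_{(2)}}{\mu_0\log(n_{(1)}n_3)+\mu_1}\qquad\textup{and}\qquad\gamma\le c_\gamma .
\]
With probability at least $1-N^{-10}$, recovery is exact for all $\ten{E}_0$ supported on $\Lambda$. On the same event, if $\ten{X}=\ten{L}_0+\ten{E}_0+\ten{W}$ with $\ten{W}$ arbitrary, then every minimizer $\ten{L}$ satisfies $\|\ten{L}-\ten{L}_0\|_1\le C_2\,\rho^{-1}\|\PO(\ten{W})\|_1$.
\end{corollary}

Neither term of~(\ref{eq:main}) can be reduced by more than a constant factor. For given dimensions and $r$, let $\mathcal{C}(\mu_0,\mu_1)$ be the class of tensors of tubal rank $r$ that obey~(\ref{eq:std}) and~(\ref{eq:joint}).

\begin{theorem}
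\label{thm:lower}
Let $n_1,n_2,n_3,r,\mu_0,\mu_1\in\{1,2,4,8,\dots\}$ satisfy $r\ge2$, $\mu_0r\le n_2\le n_1$ and $\mu_0\le\mu_1\le\mu_0^2rn_3$. Let $\Omega\sim\textup{Ber}(\rho)$.
\begin{enumerate}
\item[\textup{(a)}] Suppose that $\kappa^2\rho\le\min\{1/2,\ \mu_0r\log N/(8n_2)\}$. For every estimator, possibly randomized, there are $\ten{L}_0\in\mathcal{C}(2\mu_0,2\mu_1)$ and a fixed tensor $\ten{E}$ such that, with $\ten{E}_0=\Pl(\ten{E})$, the estimator returns $\ten{L}_0$ with probability at most $\exp(-\sqrt N/4)$.
\item[\textup{(b)}] Suppose that $\mu_0r\log N/(8n_2)\le\kappa^2\rho<\gamma\mu_1r/(8n_2)$. There are $\ten{L}_0\in\mathcal{C}(\mu_0,\mu_1)$ and a fixed tensor $\ten{E}$ such that, with $\ten{E}_0=\Pl(\ten{E})$, the probability that $\ten{L}_0$ minimizes $f$ for some $\lambda>0$ is at most $8/\log N$.
\end{enumerate}
\end{theorem}
If $\kappa^2\rho\le1/2$ and~(\ref{eq:main}) fails with $1/16$ in place of $C_1$, then one of the two cases applies. The range of $\mu_1$ is the whole range of interest: larger values are redundant by~(\ref{eq:cs}), and for smaller values the first term of~(\ref{eq:main}) dominates.

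\subsection{Connections with Prior Work}

Corollary~\ref{cor:fixed} has the program, the parameter and the sampling model of~\cite[Theorem 4.1]{JN}. It enlarges the admissible rank by a factor of order at least $\log N$, and of order $\log^2N$ when $\mu_1\ge\mu_0\log N$. Taking $\rho=1$ gives the same gain over~\cite{Lu}, and taking $n_3=1$ gives it over~\cite{CLMW,Li}. In particular, principal component pursuit succeeds up to rank of order $n/(\mu_0\log n+\mu_1)$.

When $\gamma$ is small, Theorem~\ref{thm:main} can gain a polynomial factor. For example, let $n_1=n_2=n_3=n$, let $r$ and $\mu_0$ be bounded, and let $\mu_1$ be of order $n$. Then~(\ref{eq:old}) cannot hold for large $n$, whereas for $\gamma\le1/4$ condition~(\ref{eq:main}) only asks for $\rho\ge C(\gamma+n^{-1}\log n)$.

The corruption model is also more general. The proofs in~\cite{CLMW,Li,JN} fix the signs of the errors before the support is drawn and then reduce to random signs. Here the signs may depend on $\Omega$ and $\Lambda$. Our results do not cover the errors at deterministic locations in~\cite{CJSC}, or the range $\gamma\ge1/2$ that becomes accessible when the signs are random.

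For $\gamma=0$ and $n_3=1$ we obtain a different proof of the optimal rate of~\cite{Hariri,Yan}. The rate in Corollary~\ref{cor:tc} is the one stated in~\cite{ZA}. We claim no priority for the statements of these uncorrupted cases.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec5}

We bound $f(\ten{L}_0+\ten{Z})-f(\ten{L}_0)$ from below for all $\ten{Z}$ at once, by symmetrization and the contraction principle~\cite{LT}. These tools are standard for approximate recovery from noisy entries~\cite{NW,KLT}. To get exact recovery, we apply them to a weighted $\ell_1$-norm whose weights absorb the error made on the tangent space. The weights solve a linear equation with nonnegative coefficients and depend monotonically on the sample. This construction is the main new step. In estimating the weights we borrow the use of row and column norms from~\cite{Chen}, and the idea of leaving out a row or column from~\cite{DC}.

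\subsection{Sampling Schemes and Model Randomness}
\label{sec5:1}

It suffices to work with $\Omega\sim\textup{Ber}(\rho)$ and to bound the failure probability by $5N^{-16}$. The uniform model is the Bernoulli model conditioned on $|\Omega|=m$. As $m$ is a mode of $|\Omega|$, this event has probability at least $1/(N^2+1)$, and $5N^{-16}(N^2+1)\le N^{-10}$.

Set $\omega_\alpha=1$ on $\Gamma$, $\omega_\alpha=-1$ on $\Lambda$, and $\omega_\alpha=0$ elsewhere. These variables are independent and take the three values with probabilities $\rho(1-\gamma)$, $\rho\gamma$ and $1-\rho$. Define
\[
\chi_\alpha=\mathbf{1}_{\{\omega_\alpha=1\}},\qquad
\zeta_\alpha=\frac{\gamma}{1-\gamma}\mathbf{1}_{\{\omega_\alpha=1\}}-\mathbf{1}_{\{\omega_\alpha=-1\}} .
\]
Then $|\zeta_\alpha|\le1$, $\E\zeta_\alpha=0$ and $\E\zeta_\alpha^2=\gamma\rho/(1-\gamma)\le2\gamma\rho$. Let $\vct{\omega}'$ be an independent copy of $\vct{\omega}$, with corresponding variables $\chi'_\alpha$ and $\zeta'_\alpha$, and put
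\[
s_\alpha=\max(|\omega_\alpha|,|\omega'_\alpha|),\qquad z_\alpha=\max\big(\zeta_\alpha^2,(\zeta'_\alpha)^2\big).
\]
The pairs $(s_\alpha,z_\alpha)$ are independent, and
\begin{equation}
0\le z_\alpha\le s_\alpha\in\{0,1\},\qquad\E s_\alpha\le2\rho,\qquad\E z_\alpha\le4\gamma\rho .
\label{eq:sz}
\end{equation}

We abbreviate
\[
\nu=\frac{2\mu_0r}{n_{(2)}},\qquad\ell=20\log N,\qquad\eta=\frac\gamma2+\frac1N .
\]
For large $C_0$, condition~(\ref{eq:rate}) and the bounds $\mu_0r\ge1\ge\kappa^2\rho$ give
\begin{equation}
\frac{\nu\ell}{\kappa^2\rho}\le\frac{40}{C_0}\le1,\qquad\ell n_3\le N,\qquad\kappa\rho\ge\frac{32}{N},\qquad N\ge32 .
\label{eq:standing}
\end{equation}

\subsection{Supporting Lemmas}

Let $\ten{P}_U=\ten{U}\ast\ten{U}^H$ and $\ten{P}_V=\ten{V}\ast\ten{V}^H$. The orthogonal projections onto the tangent space $T$ and its complement are
\[
\PT(\ten{Z})=\ten{P}_U\ast\ten{Z}\ast(\ten{I}-\ten{P}_V)+\ten{Z}\ast\ten{P}_V,\qquad
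\PTc(\ten{Z})=(\ten{I}-\ten{P}_U)\ast\ten{Z}\ast(\ten{I}-\ten{P}_V).
\]
Define a symmetric nonnegative matrix $\mtx{Q}$, indexed by $\J\times\J$, by
\[
Q_{\alpha\beta}=\langle\ten{B}_\alpha,\PT(\ten{B}_\beta)\rangle^2 .
\]
We use the three partitions $\pi\in\{\hor,\lat,\tube\}$ of $\J$ into horizontal slices, lateral slices and tubes. Their blocks have sizes $b_{\hor},b_{\lat}\le N$ and $b_{\tube}=n_3$. For $\vct{x}\in\R^{\J}$, let $\vct{x}^2$ be its entrywise square and let
\[
\|\vct{x}\|_\pi=\max_{B\in\pi}\sum_{\alpha\in B}|x_\alpha| .
\]

\begin{lemma}
\label{lem:Q}
Under~(\ref{eq:std}), we have $\sum_\beta Q_{\alpha\beta}\le\nu$ and $Q_{\alpha\beta}\le\nu^2$. Moreover, $\|\mtx{Q}\vct{x}\|_\pi\le\nu\|\vct{x}\|_\pi$ for every $\vct{x}\ge0$ and each of the three partitions.
\end{lemma}

\begin{lemma}
\label{lem:contr}
There is a universal constant $K$ with the following property. Fix $\vct{d}\in\R^{\J}$ and put
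\[
\sigma(\vct{d})^2=\|\vct{d}^2\|_{\hor}+\|\vct{d}^2\|_{\lat}+\ell\,\|\vct{d}^2\|_{\tube}.
\]
Let $\varepsilon_\alpha$ be independent symmetric signs. With probability at least $1-e^{-\ell}$, every tensor $\ten{Z}$ satisfies
\begin{equation}
\sum_\alpha\varepsilon_\alpha d_\alpha|\ten{Z}_\alpha|\le K\Big(\sigma(\vct{d})\|\PTc(\ten{Z})\|_{\TNN}+\sum_\alpha\sqrt{\ell\,(\mtx{Q}\vct{d}^2)_\alpha}\;|\ten{Z}_\alpha|\Big).
\label{eq:contr}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:weights}
Assume~(\ref{eq:std}) and $\nu\ell\le\rho$, and fix $\vct{v}\in[0,1/2]^{\J}$. Put $\mtx{R}=\mtx{Q}/(20\rho\nu)$, $\mtx{D}=\diag(\vct{s})$ and
\begin{equation}
\vct{g}=\sum_{k\ge0}(\mtx{R}\mtx{D})^k(\vct{v}+\mtx{R}\vct{z})\ \in[0,\infty]^{\J}.
\label{eq:g}
\end{equation}
With probability at least $1-4N^2e^{-\ell}$, we have $\|\vct{g}\|_\infty\le1$, and $\vct{y}=\vct{z}+\mtx{D}\vct{g}$ satisfies $\vct{g}=\vct{v}+\mtx{R}\vct{y}$ and
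\begin{equation}
\|\vct{y}\|_\pi\le15\big(\gamma\rho b_\pi+\rho\|\vct{v}\|_\pi+\ell\big),\qquad\pi\in\{\hor,\lat,\tube\}.
\label{eq:y}
\end{equation}
\end{lemma}
The lemmas are proved in Appendices~\ref{appA}, \ref{appB} and~\ref{appC}.

\subsection{Optimality via Random Weights}

The following inequality takes the place of a dual certificate. It does not involve $\ten{E}_0$.

\begin{theorem}
\label{thm:key}
Assume~(\ref{eq:std}), (\ref{eq:rate}) and~(\ref{eq:window}), with $C_0$ large enough and $c_0$ small enough. With probability at least $1-N^{-10}$, every tensor $\ten{Z}$ satisfies
\begin{equation}
\lambda\|\Pg(\ten{Z})\|_1-\lambda\|\Pl(\ten{Z})\|_1+\frac12\|\PTc(\ten{Z})\|_{\TNN}
\ \ge\ |\langle\UV,\ten{Z}\rangle|+\frac{\lambda\kappa\rho\sqrt\eta}{16}\|\ten{Z}\|_1 .
\label{eq:key}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the weights.} Let
\[
v_\alpha=\eta+\Big(\frac{8\,(\UV)_\alpha}{\lambda\kappa\rho}\Big)^2 .
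\]
By~(\ref{eq:window}) and~(\ref{eq:standing}), $v_\alpha\le\frac14+\frac1{32}+\frac1{16}<\frac12$. Define $\vct{g}$ by~(\ref{eq:g}) and set $u_\alpha=\lambda\kappa\sqrt{\min(g_\alpha,1)}$. The vector $\vct{u}$ is a nondecreasing function of $(\vct{s},\vct{z})$. Since $\vct{g}\ge\vct{v}$, for every outcome we have
\begin{equation}
\max\Big\{\lambda\kappa\sqrt\eta,\ \frac8\rho|(\UV)_\alpha|\Big\}\le u_\alpha\le\lambda\kappa .
\label{eq:u}
\end{equation}
Put
\[
Y_\alpha=\lambda\zeta_\alpha+u_\alpha\chi_\alpha,\qquad Y'_\alpha=\lambda\zeta'_\alpha+u_\alpha\chi'_\alpha,\qquad d_\alpha=Y'_\alpha-Y_\alpha .
\]
Because $\gamma/(1-\gamma)+\kappa\le2\gamma+\kappa=1$, we always have
\begin{equation}
Y_\alpha\le\lambda\omega_\alpha,\qquad|d_\alpha|\le2\lambda .
\label{eq:Y}
\end{equation}

\emph{Step 2: the two terms of~(\ref{eq:contr}).} In this step we work on the event $\mathcal{A}$ of Lemma~\ref{lem:weights}. There,
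\[
d_\alpha^2\le2\lambda^2(\zeta'_\alpha-\zeta_\alpha)^2+2u_\alpha^2s_\alpha\le8\lambda^2y_\alpha .
\]
Since $\mtx{Q}\vct{y}=20\rho\nu\mtx{R}\vct{y}\le20\rho\nu\vct{g}$ and $u_\alpha=\lambda\kappa\sqrt{g_\alpha}$, it follows from~(\ref{eq:standing}) that, for large $C_0$,
\begin{equation}
K\sqrt{\ell\,(\mtx{Q}\vct{d}^2)_\alpha}\le K\sqrt{\frac{160\,\nu\ell}{\kappa^2\rho}}\;\rho u_\alpha\le\frac\rho8u_\alpha .
\label{eq:tan}
\end{equation}

By~(\ref{eq:std}), each horizontal or lateral slice of $\UV$ has squared Frobenius norm at most $\nu$, and hence so does each tube. Therefore
\[
\rho\|\vct{v}\|_\pi\le\frac{\gamma\rho b_\pi}{2}+1+\frac{64\nu}{\lambda^2\kappa^2\rho},
\]
and~(\ref{eq:y}) gives
\[
\|\vct{d}^2\|_\pi\le C\Big(\lambda^2\gamma\rho b_\pi+\lambda^2\ell+\frac{\nu}{\kappa^2\rho}\Big).
\]
For tubes we may replace $\ell$ here by $\min(n_3,\ell)$, because $\|\vct{d}^2\|_{\tube}\le4\lambda^2n_3$ by~(\ref{eq:Y}). Using $\ell n_3\le N$ and $\lambda\le\lambda_\star$, we obtain
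\begin{equation}
\sigma(\vct{d})^2\le C\Big(\lambda^2\gamma\rho N+\lambda^2\ell\min(n_3,\ell)+\frac{\nu\ell}{\kappa^2\rho}\Big)\le C'\Big(c_0^2+\frac1{C_0}\Big)\le\frac1{4K^2}
\label{eq:sig}
\end{equation}
for small $c_0$ and large $C_0$.

\emph{Step 3: symmetrization.} Let $\mathcal{G}$ be the event, determined by $(\vct{\omega},\vct{\omega}')$, that
\begin{equation}
\sum_\alpha d_\alpha|\ten{Z}_\alpha|\le\frac12\|\PTc(\ten{Z})\|_{\TNN}+\frac\rho8\sum_\alpha u_\alpha|\ten{Z}_\alpha|\qquad\textup{for all }\ten{Z}.
\label{eq:G}
\end{equation}
Draw independent symmetric signs $\varepsilon_\alpha$, and exchange $\omega_\alpha$ and $\omega'_\alpha$ whenever $\varepsilon_\alpha=-1$. This preserves the law of $(\vct{\omega},\vct{\omega}')$. It leaves $\vct{s}$, $\vct{z}$ and $\vct{u}$ unchanged, and it replaces $d_\alpha$ by $\varepsilon_\alpha d_\alpha$. Thus $\PP(\mathcal{G})$ equals the probability that~(\ref{eq:G}) holds with $\varepsilon_\alpha d_\alpha$ in place of $d_\alpha$. Condition on an outcome $(\vct{\omega},\vct{\omega}')\in\mathcal{A}$ and apply Lemma~\ref{lem:contr} together with~(\ref{eq:tan}) and~(\ref{eq:sig}). This gives
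\[
\PP(\mathcal{G}^c)\le\PP(\mathcal{A}^c)+e^{-\ell}\le5N^{-18}.
\]
By Markov's inequality, outside a set of $\vct{\omega}$ of probability at most $5N^{-16}$,
\begin{equation}
\PP(\mathcal{G}^c\mid\vct{\omega})\le N^{-2}.
\label{eq:good}
\end{equation}

\emph{Step 4: averaging over the second sample.} Fix $\vct{\omega}$ satisfying~(\ref{eq:good}), and let $\E'$ denote expectation over $\vct{\omega}'$. For $t\in\{-1,0,1\}$, let $u_\alpha^{[t]}$ be the average of $u_\alpha$ over the other coordinates of $\vct{\omega}'$ when $\omega'_\alpha$ is set to $t$. Changing $\omega'_\alpha$ from $0$ to $1$ cannot decrease $s_\alpha$ or $z_\alpha$, so $u_\alpha^{[0]}\le u_\alpha^{[1]}$. Also $\gamma\le\sqrt{\gamma/2}\le\sqrt\eta$, so~(\ref{eq:u}) gives $\gamma u_\alpha^{[-1]}\le\lambda\kappa\sqrt\eta\le u_\alpha^{[1]}$. Consequently
\begin{equation}
\E'u_\alpha\le2u_\alpha^{[1]},\qquad\E'Y'_\alpha=\rho(1-\gamma)u_\alpha^{[1]}\ge\frac\rho2u_\alpha^{[1]}.
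\label{eq:mono}
\end{equation}
Now fix any $\ten{Z}$. We use~(\ref{eq:G}) on $\mathcal{G}$ and the bound $|d_\alpha|\le2\lambda$ off $\mathcal{G}$. With~(\ref{eq:Y}), (\ref{eq:good}) and~(\ref{eq:mono}), this yields
\begin{align*}
\lambda\sum_\alpha\omega_\alpha|\ten{Z}_\alpha|
&\ge\E'\sum_\alpha(Y'_\alpha-d_\alpha)|\ten{Z}_\alpha|\\
&\ge\sum_\alpha\Big(\E'Y'_\alpha-\frac\rho8\E'u_\alpha-\frac{2\lambda}{N^2}\Big)|\ten{Z}_\alpha|-\frac12\|\PTc(\ten{Z})\|_{\TNN}\\
&\ge\sum_\alpha\Big(\frac\rho4u_\alpha^{[1]}-\frac{2\lambda}{N^2}\Big)|\ten{Z}_\alpha|-\frac12\|\PTc(\ten{Z})\|_{\TNN}.
\end{align*}
The left side is $\lambda\|\Pg(\ten{Z})\|_1-\lambda\|\Pl(\ten{Z})\|_1$. By~(\ref{eq:u}),
\[
\frac\rho4u_\alpha^{[1]}\ge|(\UV)_\alpha|+\frac{\lambda\kappa\rho\sqrt\eta}{8},
\]
and by~(\ref{eq:standing}), $2/N^2\le\kappa\rho\sqrt\eta/16$. This proves~(\ref{eq:key}) for all $\ten{Z}$, with the failure probability required in Section~\ref{sec5:1}.
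\end{proof}

We now deduce Theorem~\ref{thm:main}. The polar factor of a matrix with compact SVD $\mtx{A}\mtx{\Sigma}\mtx{B}^H$ is $\mtx{A}\mtx{B}^H$. Given $\ten{Z}$, let $\ten{F}$ be the tensor whose Fourier slices are the polar factors of those of $\PTc(\ten{Z})$. Then $\ten{F}\in T^\perp$ and $\|\UV+\ten{F}\|\le1$, so~(\ref{eq:dual}) gives
\[
\|\ten{L}_0+\ten{Z}\|_{\TNN}\ge\langle\UV+\ten{F},\ten{L}_0+\ten{Z}\rangle=\|\ten{L}_0\|_{\TNN}+\langle\UV,\ten{Z}\rangle+\|\PTc(\ten{Z})\|_{\TNN}.
\]
For every $\ten{E}_0$ supported on $\Lambda$, the triangle inequality gives
\[
\|\PO(\ten{E}_0-\ten{Z})\|_1-\|\ten{E}_0\|_1\ge\|\Pg(\ten{Z})\|_1-\|\Pl(\ten{Z})\|_1 .
\]
Combining these two bounds with~(\ref{eq:key}), we get
\begin{equation}
f(\ten{L}_0+\ten{Z})-f(\ten{L}_0)\ge\frac12\|\PTc(\ten{Z})\|_{\TNN}+\frac{\lambda\kappa\rho\sqrt\eta}{16}\|\ten{Z}\|_1 .
\label{eq:growth}
\end{equation}
The right side is positive for $\ten{Z}\ne0$, which proves the first assertion.

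For the second, take $C_1\ge C_0$, so that~(\ref{eq:main}) implies~(\ref{eq:rate}). By~(\ref{eq:joint}), (\ref{eq:cs}) and~(\ref{eq:main}),
\[
\Big(\frac{32\|\UV\|_\infty}{\kappa\rho\lambda_\star}\Big)^2
\le\frac{1024}{c_0^2}\bigg[\frac{\gamma\mu_1r}{\kappa^2\rho n_{(2)}}+\Big(\frac{\mu_0r\log N}{\kappa\rho n_{(2)}}\Big)^2\bigg]
\le\frac{1024}{c_0^2}\Big(\frac1{C_1}+\frac1{C_1^2}\Big).
\]
For large $C_1$ this is at most $1$, so $\lambda_\star$ satisfies~(\ref{eq:window}). Theorem~\ref{thm:main} is proved.

\subsection{Proofs of Two Corollaries}

For Corollary~\ref{cor:tc}, apply Theorem~\ref{thm:main} with $\gamma=0$, $\mu_1=\mu_0^2rn_3$ and $\lambda=\lambda_\star$. The hypothesis on $m$ is~(\ref{eq:main}), and $f$ equals the tubal nuclear norm on the feasible set.

For Corollary~\ref{cor:fixed}, let $c_\gamma=\min(1/4,c_0^2/2)$. By enlarging $\Lambda$ as described after Theorem~\ref{thm:main}, we may assume that $\gamma=c_\gamma$. Then $\kappa\ge1/2$, and~(\ref{eq:rate}) holds if $c_r\le1/(4C_0)$. For $\lambda=1/\sqrt{\rho N}$ and small $c_r$,
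\[
\frac{32\|\UV\|_\infty}{\kappa\rho\lambda}\le64\sqrt{\frac{\mu_1r}{\rho n_{(2)}}}\le64\sqrt{c_r}\le1,\qquad
\frac{c_0^2\lambda^2}{\lambda_\star^2}\le\gamma+\frac{\log N}{\rho n_{(1)}}\le c_\gamma+c_r\le c_0^2 .
\]
So~(\ref{eq:window}) holds and recovery is exact. Adding $\ten{W}$ to the data changes $f$ by at most $\lambda\|\PO(\ten{W})\|_1$ at every point. A minimizer $\ten{L}$ of the new objective therefore has $f(\ten{L})-f(\ten{L}_0)\le2\lambda\|\PO(\ten{W})\|_1$. The error bound follows from~(\ref{eq:growth}), since $\eta\ge c_\gamma/2$.

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec6}

\subsection{Tensors with Prescribed Incoherence}

We combine the block examples of~\cite{CT,Chen} with Golay's recursion for complementary sequences~\cite{Golay}. Note that $N=n_1n_3$ here.

For every power of two $h$ with $1\le h\le rn_3$, there is an orthogonal tensor $\ten{H}\in\R^{r\times r\times n_3}$ with entries in $\{0,\pm h^{-1/2}\}$. If $h\le r$, let $\ten{H}(:,:,1)$ be block diagonal with normalized Hadamard blocks of order $h$, and let the other frontal slices vanish. For larger $h$, start from a normalized Hadamard matrix $\mtx{H}_0$ of order $r$ and put
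\[
\mtx{H}_{j+1}(x)=\frac1{\sqrt2}\begin{pmatrix}\mtx{I}_{r/2}&x^{2^j}\mtx{I}_{r/2}\\ \mtx{I}_{r/2}&-x^{2^j}\mtx{I}_{r/2}\end{pmatrix}\mtx{H}_j(x).
\]
By induction, $\mtx{H}_j(x)$ is unitary for $|x|=1$, and each entry is a polynomial of degree $2^j-1$ whose coefficients are all $\pm(2^jr)^{-1/2}$. For $2^j=h/r\le n_3$, its coefficients form the required tensor.

Set
\[
\mu'=\min\Big(\mu_0,\frac{\mu_1}{\mu_0}\Big),\qquad k_1=\frac{n_1}{\mu'r},\qquad k_2=\frac{n_2}{\mu_0r},\qquad h=\frac{\mu'\mu_0rn_3}{\mu_1}.
\]
These numbers lie in $\{1,2,4,\dots\}$, and $h\le rn_3$. Let the first frontal slice of $\ten{A}\in\R^{n_1\times r\times n_3}$ have as columns the normalized indicators of $r$ disjoint sets of size $k_1$, and let its other frontal slices vanish. Define $\ten{V}\in\R^{n_2\times r\times n_3}$ in the same way from disjoint sets $J_1,\dots,J_r$ of size $k_2$. Put $\ten{U}=\ten{A}\ast\ten{H}$ and $\ten{L}_\star=\UV$. This is a skinny t-SVD with $\ten{S}=\ten{I}$, and it obeys~(\ref{eq:std}). All nonzero entries of $\ten{L}_\star$ have the same magnitude $\tau$, where
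\begin{equation}
\tau^2=\frac1{hk_1k_2}=\frac{\mu_1r}{n_1n_2n_3}.
\label{eq:tau}
\end{equation}
Thus $\ten{L}_\star\in\mathcal{C}(\mu_0,\mu_1)$ and $\|\ten{L}_\star\|_{\TNN}=\|\ten{L}_\star\|_F^2=r$.

\subsection{Proof of Part (a)}

The argument extends the missed-row bound of~\cite{CT,Hariri} to corrupted data. For $\ten{M}\in\{\pm1\}^{n_1\times r\times n_3}$ and $\delta>0$, let
\[
\ten{L}_0=(\ten{U}+\delta\ten{M})\ast\ten{V}^H,\qquad\ten{E}=-2\delta\,\ten{M}\ast\ten{V}^H .
\]
For small $\delta$, every Fourier slice of $\ten{L}_0$ has rank exactly $r$. On matrices of rank exactly $r$, the polar factor and the projections onto the row and column spaces are continuous. They determine the left sides of~(\ref{eq:std}) and~(\ref{eq:joint}). We can therefore fix $\delta$ so that $\ten{L}_0\in\mathcal{C}(2\mu_0,2\mu_1)$ for all $\ten{M}$.

Draw $\ten{M}$ uniformly. For $j\in J_a$, the $(i,j,k)$th entry of $\ten{L}_0-\ten{L}_\star$ is $\delta k_2^{-1/2}\ten{M}_{iak}$, and a corruption reverses its sign. So each of the $rN$ signs is transmitted $k_2$ times. Independently, each copy is erased with probability $1-\rho$, correct with probability $\rho(1-\gamma)$, and reversed with probability $\rho\gamma$. The remaining entries carry no information on $\ten{M}$.

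Let $p_+$ and $p_-$ be the laws of the $k_2$ received copies for the two values of one sign. By the Cauchy--Schwarz inequality, the smallest error probability for that sign is
\begin{align*}
\frac12\sum\min(p_+,p_-)&\ge\frac14\Big(\sum\sqrt{p_+p_-}\Big)^2=\frac14\Big(1-\rho+\rho\sqrt{1-\kappa^2}\Big)^{2k_2}\\
&\ge\frac14(1-\kappa^2\rho)^{2k_2}\ge\frac14e^{-4\kappa^2\rho k_2}\ge\frac1{4\sqrt N}.
\end{align*}
The last two steps use $\kappa^2\rho\le1/2$ and $\kappa^2\rho k_2\le\frac18\log N$. The posterior law of $\ten{M}$ is a product, so any estimator finds all the signs with probability at most $(1-\frac1{4\sqrt N})^{rN}\le\exp(-\sqrt N/4)$. This bound is an average over $\ten{M}$, so it holds for at least one $\ten{M}$. Since $\ten{L}_0$ determines $\ten{M}$, part (a) follows.

\subsection{Proof of Part (b)}

Take $\ten{L}_0=\ten{L}_\star$ and let $\Theta$ be its support, so that $|\Theta|=r/\tau^2=n_1n_2n_3/\mu_1$. Let $\ten{E}$ equal $-\ten{L}_0$ on $\Theta$ and $1$ elsewhere. The hypotheses give $\gamma\mu_1>\log N$ and
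\[
\kappa^2\rho|\Theta|\ge\frac{n_1\log N}{8\mu_0}\ge\frac{\log N}{4},\qquad\E|\Lambda|=\gamma\mu_1\rho|\Theta|\ge\frac{\log^2N}{4}.
\]
The variable $|\Gamma\cap\Theta|-|\Lambda\cap\Theta|$ has mean $\kappa\rho|\Theta|$ and variance at most $\rho|\Theta|$, and the variance of $|\Lambda|$ is at most its mean. By Chebyshev's inequality,
\begin{equation}
|\Gamma\cap\Theta|-|\Lambda\cap\Theta|\le2\kappa\rho|\Theta|\qquad\textup{and}\qquad|\Lambda|\ge\tfrac12\gamma\rho n_2N,
\label{eq:cheb}
\end{equation}
except with probability at most $\min\{1,\,4/\log N+16/\log^2N\}\le8/\log N$.

Assume~(\ref{eq:cheb}), and suppose that $\ten{L}_0$ minimizes $f$ for some $\lambda>0$. Comparison with the zero tensor gives
\[
0\le f(0)-f(\ten{L}_0)=-r+\lambda\tau\big(|\Gamma\cap\Theta|-|\Lambda\cap\Theta|\big)\le-r+\frac{2\lambda\kappa\rho r}{\tau}.
\]
For small $t>0$, the second inequality in~(\ref{eq:dual}) gives
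\[
0\le f\big(\ten{L}_0+t\sgn(\ten{E}_0)\big)-f(\ten{L}_0)\le t\big(\sqrt{n_2|\Lambda|}-\lambda|\Lambda|\big).
\]
Hence
\[
\frac{\tau}{2\kappa\rho}\le\lambda\le\sqrt{\frac{2}{\gamma\rho N}} .
\]
By~(\ref{eq:tau}), this forces $\kappa^2\rho\ge\gamma N\tau^2/8=\gamma\mu_1r/(8n_2)$, contrary to the hypothesis. Part (b) is proved.

\section{Conclusions}
\label{sec7}

The convex program~(\ref{eq:prog}) solves RTC from order $(1-2\gamma)^{-2}(\mu_0\log N+\gamma\mu_1)rN$ observations, whatever values the corrupted entries take. For dyadic parameters with $r\ge2$ and $(1-2\gamma)^2\rho\le1/2$, this order is also necessary under Bernoulli sampling. The program is unchanged, so the algorithm of~\cite{JN} applies to it directly.

We have not optimized the constants. Our lower bound for the term $\gamma\mu_1$ concerns this program only. It would be interesting to know whether the hardness argument of~\cite{Chen} extends to give the same dependence on $\gamma$ and $\rho$ for all efficient algorithms.

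\appendix

\section{Proof of Lemma~\ref{lem:Q}}
\label{appA}

\begin{proof}
Let $\beta=(i,j,k)$, and let $B\subset\J$ be the $a$th horizontal slice. Right multiplication by $\ten{P}_V$ is an orthogonal projection, so
\begin{align}
\sum_{\alpha\in B}Q_{\alpha\beta}
&=\|\tc{e}_a^H\ast\ten{P}_U\ast\ten{B}_\beta\ast(\ten{I}-\ten{P}_V)\|_F^2+\|\tc{e}_a^H\ast\ten{B}_\beta\ast\ten{P}_V\|_F^2\nonumber\\
&\le\|\ten{P}_U(a,i,:)\|_F^2+\frac{\mu_0r}{n_2}\mathbf{1}_{\{a=i\}}=:m_{ai}.
\label{eq:m}
\end{align}
The array $(m_{ai})$ is symmetric. Since $\sum_i\|\ten{P}_U(a,i,:)\|_F^2=\|\ten{U}^H\ast\tc{e}_a\|_F^2\le\mu_0r/n_1$, its row and column sums are at most $\nu$. Summing~(\ref{eq:m}) over $a$ gives $\|\PT(\ten{B}_\beta)\|_F^2=\sum_\alpha Q_{\alpha\beta}\le\nu$. Then $Q_{\alpha\beta}=\langle\PT(\ten{B}_\alpha),\PT(\ten{B}_\beta)\rangle^2\le\nu^2$.

For $\vct{x}\ge0$, inequality~(\ref{eq:m}) also gives
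\[
\sum_{\alpha\in B}(\mtx{Q}\vct{x})_\alpha\le\sum_im_{ai}\sum_{j,k}x_{ijk}\le\nu\|\vct{x}\|_{\hor}.
\]
Exchanging the roles of $\ten{U}$ and $\ten{V}$ proves the bound for lateral slices.

Finally, $\PT$ commutes with cyclic shifts of the third index. Hence $Q_{(a,b,c),(i,j,k)}$ depends on $c$ and $k$ only through $c-k$ modulo $n_3$. For a fixed tube $(a,b,:)$, the number
\[
q_{ij}=\sum_cQ_{(a,b,c),(i,j,k)}=\sum_{k'}Q_{(a,b,1),(i,j,k')}
\]
does not depend on $k$, and $\sum_{i,j}q_{ij}\le\nu$. Thus $\sum_c(\mtx{Q}\vct{x})_{abc}=\sum_{i,j}q_{ij}\sum_kx_{ijk}\le\nu\|\vct{x}\|_{\tube}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:contr}}
\label{appB}

Write $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. We use two published results. The first is a special case of the contraction principle.

\begin{lemma}[{\cite[Theorem 4.12]{LT}}]
\label{lem:LT}
For a bounded set $\mathcal{T}\subset\R^{\J}$, independent symmetric signs $\varepsilon_\alpha$ and $p\ge1$,
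\[
\Big\|\sup_{\vct{t}\in\mathcal{T}}\Big|\sum_\alpha\varepsilon_\alpha|t_\alpha|\Big|\Big\|_{L^p}\le2\,\Big\|\sup_{\vct{t}\in\mathcal{T}}\Big|\sum_\alpha\varepsilon_\alpha t_\alpha\Big|\Big\|_{L^p}.
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 3.1]{BvH}}]
\label{lem:BvH}
If $\mtx{X}\in\R^{n_1\times n_2}$ has independent centered Gaussian entries with standard deviations $b_{ij}$, then
\[
\E\|\mtx{X}\|\le C\Big(\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{i,j}b_{ij}\sqrt{\log(n_1+n_2)}\Big).
\]
\end{lemma}

\begin{proof}
By symmetry of the signs we may assume that $\vct{d}\ge0$. Let $\ten{G}$ be the tensor with entries $\varepsilon_\alpha d_\alpha$. We first show that
\begin{equation}
\big\|\,\|\ten{G}\|\,\big\|_{L^\ell}\le C\sigma(\vct{d}).
\label{eq:spec}
\end{equation}
By Jensen's inequality, the left side is at most $\sqrt{\pi/2}$ times the same quantity with standard Gaussians in place of the signs. In the Gaussian case, let $\mtx{X}$ be the real or the imaginary part of one Fourier slice. Its entries are independent centered Gaussians with $b_{ij}^2\le\sum_kd_{ijk}^2$, so Lemma~\ref{lem:BvH} gives $\E\|\mtx{X}\|\le C\sigma(\vct{d})$. As a function of the standardized entries, $\|\mtx{X}\|$ has Lipschitz constant at most $\max b_{ij}\le\sigma(\vct{d})/\sqrt\ell$. Gaussian concentration then bounds its $L^\ell$ norm by $C\sigma(\vct{d})$. Taking the maximum over the $2n_3$ matrices costs a factor $(2n_3)^{1/\ell}\le e$, and~(\ref{eq:spec}) follows.

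Each entry $(\PT(\ten{G}))_\alpha$ is a linear combination of the signs with variance $(\mtx{Q}\vct{d}^2)_\alpha$. By Khintchine's inequality, its $L^\ell$ norm is at most $\sqrt{\ell(\mtx{Q}\vct{d}^2)_\alpha}$. Put
\[
M=\max\bigg\{\frac{\|\ten{G}\|}{\sigma(\vct{d})},\ \max_\alpha\frac{|(\PT(\ten{G}))_\alpha|}{\sqrt{\ell(\mtx{Q}\vct{d}^2)_\alpha}}\bigg\}.
\]
If a denominator vanishes, then so does its numerator, and we read the ratio as $0$. Since $(|\J|+1)^{1/\ell}\le e$, we have $\|M\|_{L^\ell}\le C$.

Let $\phi(\ten{Z})$ be the seminorm in parentheses in~(\ref{eq:contr}). By~(\ref{eq:dual}),
\[
|\langle\ten{G},\ten{Z}\rangle|\le|\langle\ten{G},\PTc(\ten{Z})\rangle|+|\langle\PT(\ten{G}),\ten{Z}\rangle|\le M\phi(\ten{Z}).
\]
This holds for every choice of signs, so the set $\mathcal{T}=\{(d_\alpha\ten{Z}_\alpha)_\alpha:\phi(\ten{Z})\le1\}$ is bounded. Lemma~\ref{lem:LT} now gives
\[
\Big\|\sup_{\phi(\ten{Z})\le1}\Big|\sum_\alpha\varepsilon_\alpha d_\alpha|\ten{Z}_\alpha|\Big|\Big\|_{L^\ell}\le2\|M\|_{L^\ell}\le2C .
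\]
By Markov's inequality, the supremum exceeds $K=2eC$ with probability at most $e^{-\ell}$. Homogeneity gives~(\ref{eq:contr}) for all $\ten{Z}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:weights}}
\label{appC}

\begin{proof}
If $X_i\in[0,b]$ are independent, then $\E e^{X_i/b}\le\exp(2\E X_i/b)$, and hence
\begin{equation}
\PP\Big(\sum_iX_i>2\sum_i\E X_i+b\ell\Big)\le e^{-\ell}.
\label{eq:chern}
\end{equation}
We apply this bound to two families of sums. First, by Lemma~\ref{lem:Q} and~(\ref{eq:sz}), for each $\alpha$ we have
\begin{equation}
(\mtx{Q}\vct{s})_\alpha\le4\rho\nu+\nu^2\ell\le5\rho\nu
\label{eq:ev1}
\end{equation}
except with probability $e^{-\ell}$.

Second, let $B$ be a block of one of the three partitions. Obtain $\mtx{D}^B$ and $\vct{z}^B$ from $\mtx{D}$ and $\vct{z}$ by setting the coordinates in $B$ to zero, and define $\vct{g}^B$ from them by~(\ref{eq:g}). Then $\vct{g}^B\le\vct{g}$, and $\vct{g}^B$ is independent of $(s_\alpha,z_\alpha)_{\alpha\in B}$. Condition on the coordinates outside $B$ and apply~(\ref{eq:chern}) with $b=2$. Except with probability $e^{-\ell}$,
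\begin{equation}
\sum_{\alpha\in B}\big(z_\alpha+s_\alpha\min(g^B_\alpha,1)\big)\le8\gamma\rho|B|+4\rho\sum_{\alpha\in B}\min(g_\alpha^B,1)+2\ell .
\label{eq:ev2}
\end{equation}
There are at most $N^2$ indices and at most $3N^2$ blocks. So all the inequalities~(\ref{eq:ev1}) and~(\ref{eq:ev2}) hold with probability at least $1-4N^2e^{-\ell}$. The rest of the proof is deterministic on this event.

By~(\ref{eq:ev1}), the row sums of $\mtx{R}\mtx{D}$ are at most $1/4$. Since $\mtx{R}$ is symmetric, so are the column sums of $\mtx{D}\mtx{R}$. Also $\mtx{R}\vct{z}\le\mtx{R}\vct{s}\le1/4$ entrywise. The series~(\ref{eq:g}) therefore converges, with
\[
\|\vct{g}\|_\infty\le\frac43\Big(\frac12+\frac14\Big)=1,\qquad\vct{g}=\vct{v}+\mtx{R}(\vct{z}+\mtx{D}\vct{g})=\vct{v}+\mtx{R}\vct{y}.
\]

Fix $B\in\pi$ and define the nonnegative vectors
\[
\vct{x}=\vct{z}-\vct{z}^B+(\mtx{D}-\mtx{D}^B)\vct{g}^B,\qquad\vct{w}=\mtx{D}(\vct{g}-\vct{g}^B).
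\]
Since $\vct{g}^B\le\vct{g}\le1$, the left side of~(\ref{eq:ev2}) is $\|\vct{x}\|_1$. Subtracting the equations for $\vct{g}$ and $\vct{g}^B$ gives $\vct{g}-\vct{g}^B=\mtx{R}(\vct{x}+\vct{w})$, so $\vct{w}=\mtx{D}\mtx{R}(\vct{x}+\vct{w})$. The bound on the column sums yields $\|\vct{w}\|_1\le\frac14(\|\vct{x}\|_1+\|\vct{w}\|_1)$, that is, $\|\vct{w}\|_1\le\frac13\|\vct{x}\|_1$. On $B$ we have $\vct{y}=\vct{x}+\vct{w}$, and therefore
\[
\sum_{\alpha\in B}y_\alpha\le\frac43\|\vct{x}\|_1\le\frac43\big(8\gamma\rho b_\pi+4\rho\|\vct{g}\|_\pi+2\ell\big).
\]
Lemma~\ref{lem:Q} and $\vct{g}=\vct{v}+\mtx{R}\vct{y}$ give $\|\vct{g}\|_\pi\le\|\vct{v}\|_\pi+\|\vct{y}\|_\pi/(20\rho)$. Taking the maximum over $B$, we conclude that
\[
\|\vct{y}\|_\pi\le\frac43\big(8\gamma\rho b_\pi+4\rho\|\vct{v}\|_\pi+2\ell\big)+\frac4{15}\|\vct{y}\|_\pi .
\]
Rearranging proves~(\ref{eq:y}).
\end{proof}

\end{document}
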